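# Minimax estimation of sparse precision matrices under Gaussian measurement error without replicates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Methods for estimating a sparse precision matrix under Gaussian measurement error usually take the error variance as known or estimate it from replicates. This paper asks how much accuracy is lost when neither is possible. For models that are attractive up to sign changes, with an unknown graph of maximum degree $d$, we determine the minimax rates for the error variance and the precision matrix. For $d\ge3$, the rate for the variance follows a piecewise power law in the sample size $n$ and dimension $p$, and then stops improving with $p$ at $n^{-1/\lfloor (d-1)/2\rfloor}$. The bounds match up to constants before this last phase and up to a logarithmic factor within it. When $p\asymp n^\alpha$ and a fixed share of the variables lie in large enough components, the error-free rate for the precision matrix is attainable for $d\le3$. It is attainable for $d=4,5,6$ exactly when $\alpha\ge1,2,4$, respectively, and never for $d\ge7$. Exact rates for banded and autoregressive structures are also obtained.

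**Keywords and phrases:** Gaussian graphical model, measurement error, minimax rate, phase transition, total positivity.

## 1. Introduction

The zeros of the precision matrix $\Omega$ of a $p$-dimensional Gaussian vector mark the pairs of variables that are conditionally independent given the rest. If $\Omega$ is well conditioned and has a bounded number of non-zero entries per row, then $n$ exact observations determine it to within
$$\lambda_n=(n^{-1}\log p)^{1/2}$$
in spectral norm. Cai, Liu and Luo [4] gave an estimator with this accuracy, and Cai, Liu and Zhou [5] developed the minimax theory.

Observations are often not exact. Loh and Wainwright [16] and Byrd, Nghiem and McGee [3] corrected for additive errors whose covariance is known or separately estimable. Shi, Ghosal and Martin [19] showed that isotropic Gaussian error of unknown variance leaves posterior contraction rates unchanged, provided that every unit is measured at least twice. Work on unreplicated data has concentrated on recovering the graph. Nikolakakis, Kalogerias and Sarwate [17] treated trees with identically distributed errors. Katiyar, Hoffmann and Caramanis [12] and Zahin et al. [23] allowed unequal variances and recovered the graph up to an equivalence class. In time series, Pagano [18] constructed efficient estimators for an autoregression of given order observed in white noise. None of these works gives minimax rates for $\Omega$ or the error variance when the graph is unknown.

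Our goal is to find out what the replicates in [19] are worth. We take the model of that paper with one measurement per unit,
$$Y_i=X_i+Z_i,\qquad X_i\overset{\text{iid}}{\sim}\mathsf N_p(0,\Omega^{-1}),\qquad Z_i\overset{\text{iid}}{\sim}\mathsf N_p(0,\nu I),\qquad i=1,\dots,n,\tag{1.1}$$
where the two samples are independent and $\nu$ is unknown. Only $\Gamma=\Omega^{-1}+\nu I$ is observable, so $\nu$ must be learned from the sparsity of $\Omega$. Under a sign condition this can be done, but weak edges can imitate the effect of measurement error very closely. The resulting rates have exponents that depend on the maximum degree, and from degree seven on the loss is polynomial in $n$ for every polynomially growing dimension.

The problem resembles that of estimating a common shift identified through sparsity, studied in sequence models by Carpentier et al. [6] and Kotekal and Gao [13]. Our estimator builds on unbiased estimation of polynomial constraints, which Sturma, Drton and Leung [21] used for testing in irregular models. Our lower bounds use moment matching, which goes back to Lepski, Nemirovski and Spokoiny [15], and the second moment calculation of Bai and Hsing [1] for broken samples.

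Section 2 describes the parameter class and shows why its restrictions are needed. Section 3 presents the estimators and the minimax bounds, and Section 4 works out examples. Proofs are in the appendices.

## 2. Effect of dropping the replicates

For $t\ge0$, define
$$\Phi_t(\Omega)=(\Omega^{-1}+tI)^{-1}=\Omega(I+t\Omega)^{-1}.\tag{2.1}$$
The pairs $(\Omega,\nu)$ and $(\Phi_t(\Omega),\nu-t)$ give the same distribution in (1.1). For small $t$ we have $\Phi_t(\Omega)=\Omega-t\Omega^2+t^2\Omega^3-\cdots$. Underestimating $\nu$ by $t$ therefore tends to create an entry of order $t^{\ell-1}$ between variables at distance $\ell$ in the graph of $\Omega$. These entries violate a degree bound if the components are large enough and different paths do not cancel.

Fix an integer $d\ge2$ and constants $M>1$ and $0<\theta<(1-M^{-1})/2$. Call a positive definite matrix *attractive* if its off-diagonal entries are non-positive. The *strong graph* of $\Omega$ joins $u\ne v$ when $|\Omega_{uv}|\ge\theta$.

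**Conditions on the parameter.**

(a) Each row of $\Omega$ has at most $d$ non-zero off-diagonal entries, the eigenvalues of $\Omega$ lie in $[M^{-1},M]$, and $0\le\nu\le M$.

(b) At least $w$ variables lie in components of the strong graph with $d+2$ or more vertices.

(c) $D\Omega D$ is attractive for some diagonal matrix $D$ with entries $\pm1$.

Let $\mathcal P_w$ be the set of pairs $(\Omega,\nu)$ satisfying (a)–(c). The graph and $D$ are unknown, and edges outside the strong graph may be arbitrarily weak. Condition (c) is total positivity up to sign changes [14]. It covers all attractive models and all forests.

Some condition like (b) is needed, since $\Phi_t$ preserves block-diagonal structure and a block of order $d+1$ cannot violate the degree bound. Condition (c) cannot be dropped either.

**Theorem 2.1.** *Let $p\ge d+2$, with $p$ a multiple of $2^d$ if $d\le3$. For all sufficiently small $t>0$, uniformly in $p$, there is an $\Omega$ such that $(\Omega,t)$ and $(\Phi_t(\Omega),0)$ both satisfy (a) and (b) with $w=p$. Hence, under (a) and (b) alone, $\nu$ has no uniformly consistent estimator.*

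Below, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the spectral (or Euclidean), Frobenius and entrywise maximum norms. Constants implicit in $\lesssim$ and $\asymp$ may depend on $d$, $M$ and $\theta$.

## 3. Accounting for the unknown error variance

### 3.1. Construction of the estimators

Put $b_j=\lfloor(d-j)/2\rfloor$ for $0\le j\le d$. Call a vertex $v$ of a graph a *center* if there are distinct vertices $u_0,\dots,u_d\ne v$, its *targets*, with $u_j$ at distance at most $b_j+1$ from $v$. A middle vertex of a path on $d+2$ vertices is an example.

At the true variance, at least one of the entries linking a center to its targets is zero. If the variance is underestimated by $t$, the $j$th entry is at least of order $t^{b_j}$. Since we do not know which entry should vanish, we multiply them and sum over centers. This leads to the rate
$$\rho(n,w)=\max_{1\le j\le d-1}(wn^j)^{-1/(2a_j)},\qquad a_j=\sum_{i<j}b_i=\Big\lfloor\frac{d^2}4\Big\rfloor-\Big\lfloor\frac{(d-j)^2}4\Big\rfloor.\tag{3.1}$$
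By definition, $\rho=\rho(n,w)$ satisfies $\min_j w\prod_{i<j}(n\rho^{2b_i})=1$. The factors are non-decreasing in $i$, so for $w\ge1$,
$$n\rho^{2b_0}\le1,\qquad w\prod_{j=0}^d\min(1,n\rho^{2b_j})=1.\tag{3.2}$$

Let $q_0=(d+1)^{b_0+2}$, and split the data into $1+2(d+1)q_0$ batches of equal size, discarding any remainder. The construction uses two large constants, $L_0$ and $z$.

*Pilot estimator.* Let $S$ be the sample covariance matrix of the first batch. For each variable $v$ and each $s\ge0$, let $\beta_v(s)$ minimize the residual $\|(S-sI)\beta-e_v\|_\infty$ over vectors with $\|\beta\|_2\le M$ and at most $d$ non-zero entries outside position $v$. As in [4], form a symmetric matrix $\widetilde\Omega(s)$ by keeping whichever of $\beta_v(s)_u$ and $\beta_u(s)_v$ is smaller in absolute value. Let $\tilde\nu$ be the smallest multiple of $\lambda_n$ in $[0,M]$ at which all $p$ minimal residuals are at most $L_0\lambda_n$. Write $\widetilde\Omega=\widetilde\Omega(\tilde\nu)$.

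*Local polynomials.* Let $\widetilde H$ be the graph joining $u\ne v$ when $|\widetilde\Omega_{uv}|\ge3\theta/4$, and let $N$ be its number of centers. For each center $v$, fix targets $u_j$ and shortest paths to them in $\widetilde H$. Let $\sigma_j$ be the product of the signs of $-\widetilde\Omega$ along the $j$th path. Let $A=A_v$ be the ball of radius $b_0+2$ around $v$ in the graph of $\widetilde\Omega$. Each such ball has at most $q_0$ elements, and each variable lies in at most $q_0$ of them. With adj denoting the adjugate, define
$$f_j(s)=-\sigma_j\,[\operatorname{adj}(\Gamma_A-sI)]_{vu_j}.$$
Estimate $f_j(s)$ by taking each row of $\Gamma_A$ from the sample covariance matrix of a different batch. A cofactor is multilinear in its rows, so the resulting $\hat f_j(s)$ is unbiased. Let $\hat g_j(s)$ be a second such estimator. Disjoint groups of batches, excluding the first batch, are used for $\hat f_0,\hat g_0,\dots,\hat f_d,\hat g_d$. The same groups serve all centers.

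*Final estimators.* Put $h=\rho(n,N)+\lambda_n^{2/b_1}$, $[s]=h\lfloor s/h\rfloor$ and $\kappa=n^{1/2}\lambda_n^2$. Here and below, terms with $b_1$ in a denominator are omitted when $d=2$. Define
$$\psi_j(s)=\frac{\hat f_j(s)}{zn^{-1/2}+|\hat g_j([s])|},\qquad F_v(s)=\prod_{j=0}^d\psi_j(s)-\kappa\sum_{i=1}^d\prod_{j\ne i}\psi_j(s).$$
The denominators keep large entries from dominating the variance. The subtracted term allows for weak edges that the pilot missed. With $W(s)=\sum_vF_v(s)$, set
$$\hat\nu=\inf\{s\in[0,M]:W(s)\le(N/z)^{1/2}\},\qquad\widehat\Omega=\widetilde\Omega(\hat\nu).$$
If any step is undefined, take $\hat\nu=0$. The estimators use $d$, $M$ and $\theta$, but not $w$.

### 3.2. Minimax rates

**Theorem 3.1.** *Suppose that $\log p=o(n^{1/2})$, and let*
$$r_n=\rho(n,w)+(n^{-1}\log p)^{1/b_1},\qquad b_1=\lfloor(d-1)/2\rfloor.$$
*For every $\varepsilon>0$ there are constants $L_0$, $z$ and $L$ such that, for all large $n$ and all $1\le w\le p$,*
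$$\sup_{\mathcal P_w}\mathsf P\big\{|\hat\nu-\nu|>Lr_n\ \text{ or }\ \|\widehat\Omega-\Omega\|_2>L(\lambda_n+r_n)\big\}\le\varepsilon.$$

**Theorem 3.2.** *Suppose that $\log p\le n$ and $1\le w\le p-2(d+2)$, and let $\underline r_n=\rho(n,w)+n^{-1/b_1}$. There is a constant $c>0$ such that, for all large $n$ and all estimators $\hat\nu$ and $\widehat\Omega$,*
$$\sup_{\mathcal P_w}\mathsf P\{|\hat\nu-\nu|\ge c\,\underline r_n\}\ge\tfrac13,\qquad\sup_{\mathcal P_w}\mathsf P\{p^{-1/2}\|\widehat\Omega-\Omega\|_F\ge c(\lambda_n+\underline r_n)\}\ge\tfrac14.$$

Since $p^{-1/2}\|\cdot\|_F\le\|\cdot\|_2$, both theorems apply to both losses. The bounds agree up to constants whenever $\rho(n,w)$ dominates $r_n$. This includes all $w\le n^2/\log^4p$, and hence the whole range $p\le n$ considered in [19]. In the remaining phase they differ by at most $(\log p)^{1/b_1}$, and we have not closed this gap. The estimator is designed to establish the rate, and its constants are not tuned for practice.

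A contracting posterior yields a point estimator with the same rate [7]. Theorem 3.2 therefore also limits uniform posterior contraction on $\mathcal P_w$, whatever the prior.

## 4. Examples

In this section, a *minimax rate* is one for which bounds of the forms in Theorems 3.1 and 3.2 both hold.

### 4.1. General sparsity

Take $w\asymp p\asymp n^\alpha$, with $\alpha>0$ and $w\le p-2(d+2)$. The table lists the rates for $\nu$ as $p$ increases. The last column holds up to a logarithmic factor.

| $d$ | Earlier phases | Last phase |
|---|---|---|
| 2 | $(np)^{-1/2}$ throughout | none |
| 3 | $(n^2p)^{-1/4}$ for $\alpha<2$ | $n^{-1}$ |
| 4 | $(np)^{-1/4}$ for $\alpha\le1$, then $(n^3p)^{-1/8}$ for $\alpha<5$ | $n^{-1}$ |
| 5 | $(n^2p)^{-1/8}$ for $\alpha<2$ | $n^{-1/2}$ |
| 6 | $(np)^{-1/6}$ for $\alpha\le1/2$, then $(n^3p)^{-1/14}$ for $\alpha<4$ | $n^{-1/2}$ |
| 7 | $(n^2p)^{-1/12}$ for $\alpha\le1$, then $(n^4p)^{-1/20}$ for $\alpha<8/3$ | $n^{-1/3}$ |

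With replicates, $\nu$ can be estimated to within $(np)^{-1/2}$, and (A.7) below then gives the rate $\lambda_n$ for $\Omega$. This corresponds to the Frobenius rate in Theorem 4.1 of [19].

**Corollary 4.1.** *In this setting, the minimax rate for $\Omega$ without replicates is $\lambda_n$ if and only if $d\le3$, or $d=4$ and $\alpha\ge1$, or $d=5$ and $\alpha\ge2$, or $d=6$ and $\alpha\ge4$. In every other case it is slower by a power of $n$.*

Indeed, (3.1) gives $\rho\lesssim n^{-1/2}$ exactly when $\alpha\ge\max_j(a_j-j)$. This maximum equals $0,0,1,2,4$ for $d=2,\dots,6$. Also, $b_1\le2$ exactly when $d\le6$.

### 4.2. Banded structure

**Theorem 4.2.** *Fix $k\ge1$ and let $p\ge k+2$. Consider attractive $k$-banded matrices $\Omega$ with eigenvalues in $[M^{-1},M]$ and $\Omega_{i,i+1}\le-\theta$ for all $i$, and let $0\le\nu\le M$. The minimax rate for $\nu$ is $(np)^{-1/(2k)}$.*

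This is the term $j=1$ of (3.1) with $d=2k$ and $w=p$. Thus the later phases do not occur when the edges are confined to a known band.

### 4.3. Autoregressive structure

Stationarity can replace the sign condition, with a different exponent. Suppose that
$$(\Omega^{-1})_{uv}=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\cos((u-v)\omega)}{f(\cos\omega)}\,d\omega,$$
where $f$ is a polynomial of degree at most $k$. Then each $X_i$ is a stretch of an autoregression of order at most $k$.

**Theorem 4.3.** *Fix $k\ge1$ and let $p>2k$. Suppose that $M^{-1}\le f\le M$ and $\max f-\min f\ge\theta$ on $[-1,1]$, and let $0\le\nu\le M$. The minimax rate for $\nu$ is $(np)^{-1/(4k-2)}$.*

The least favorable models lie near a first-order autoregression. The same exponent arises for overfitted finite mixtures in Heinrich and Kahn [8].

## Appendix A: Proofs of the theorems

Fix $\theta_0$ with $\theta<\theta_0<(1-M^{-1})/2$. Let $T_q$ be the $q\times q$ tridiagonal matrix with diagonal entries $1$ and adjacent entries $-\theta_0$. Its eigenvalues lie in $[1-2\theta_0,1+2\theta_0]\subset(M^{-1},M)$, and its inverse is entrywise positive. Small perturbations of $T_q$ satisfy the eigenvalue bounds and have a connected strong graph.

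We use standard forms of Le Cam's and Fano's lemmas [22]. For centered Gaussian laws with eigenvalues in a fixed compact subset of $(0,\infty)$, the Kullback–Leibler divergence is at most a constant times the squared Frobenius distance between the covariance, or the precision, matrices.

### A.1. Proof of Theorem 2.1

For $d\ge4$ we use a banded matrix with a banded inverse, a phenomenon studied by Strang [20]. List the odd indices first, so that $T_p=\begin{pmatrix}I&B\\B^{\mathrm T}&I\end{pmatrix}$. Put $a=t/(1+t)$ and $\Omega=T_p+\operatorname{diag}(0,aB^{\mathrm T}B)$. Direct multiplication gives
$$(I+t\Omega)^{-1}=\frac1{1+t}\begin{pmatrix}I+a^2BB^{\mathrm T}&-aB\\-aB^{\mathrm T}&I\end{pmatrix}.$$
In the original order, both $\Omega$ and $\Phi_t(\Omega)=t^{-1}\{I-(I+t\Omega)^{-1}\}$ are 2-banded. Both lie within $O(t)$ of $T_p$ in spectral norm, so (a) and (b) hold.

For $d\in\{2,3\}$, let $Q$ be the signed adjacency matrix of the $d$-cube with $Q^2=dI$, as in Huang [9]. Take $\Omega$ block diagonal with blocks $I+\theta_0Q$. Each block of $\Phi_t(\Omega)$ is a linear combination of $I$ and $Q$ within $O(t)$ of $I+\theta_0Q$. Since $\sqrt d\le2$ and $2^d\ge d+2$, the claim follows. ∎

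### A.2. Proof of Theorem 3.1

Write $\lambda=\lambda_n$. By Bernstein's inequality and a union bound, $\|S-\Gamma\|_\infty\le L_1\lambda$ with probability at least $1-\varepsilon/2$ for a suitable $L_1$. We condition on a first batch in this event. Implicit constants may depend on $\varepsilon$, but not on $z$.

**Step 1:** *The pilot estimator.* Let $0\le s\le\nu$ and $t=\nu-s$, and suppose that an admissible $\beta$ has residual at most $\eta$. Then $\|(\Omega^{-1}+tI)\beta-e_v\|_\infty\lesssim\eta+\lambda$. Multiplying by $\Omega$ shows that $(I+t\Omega)\beta-\Omega e_v$ has entries of order $\eta+\lambda$. This vector has boundedly many non-zero entries, and $\|(I+t\Omega)^{-1}\|_2\le1$. Hence
$$\|\beta-\Phi_t(\Omega)e_v\|_2\lesssim\eta+\lambda.\tag{A.1}$$

The vector $\Omega e_v$ is admissible and has residual $\lesssim\lambda+t$. Thus $\tilde\nu$ exists and $\tilde\nu\le\nu$ if $L_0$ is large. Now put $t=\nu-\tilde\nu$. By Lemma B.2 the strong graph has a center $v$, and $\beta_v(\tilde\nu)$ vanishes at one of its $d+1$ targets. Lemma B.1(ii), applied to $D\Omega D$, and (A.1) give $t^{b_0}\lesssim\lambda$. So $t\to0$ uniformly. Using Lemma B.1(i), and Lemma B.1(ii) for a single edge, we obtain for large $n$
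$$\|\widetilde\Omega-\Omega\|_\infty\le\theta/4,\qquad|\Omega_{uv}|\lesssim\lambda\ \text{ whenever } u\neq v \text{ and }\widetilde\Omega_{uv}=0.\tag{A.2}$$
Therefore $\widetilde H$ contains the strong graph, and $N\gtrsim w$ by Lemma B.2. On each edge of $\widetilde H$, the entry of $\Omega$ has absolute value at least $\theta/2$ and the same sign as that of $\widetilde\Omega$. It follows that $\sigma_j=D_{vv}D_{u_ju_j}$.

**Step 2:** *The local polynomials.* The factor $\sigma_j$ undoes the sign change, so we may take $D=I$ when computing $f_j$. For $t=\nu-s\ge0$,
$$\Gamma_A-sI=\Psi^{-1}+tI,\qquad\Psi=\Omega_A-\Omega_{A,A^c}\Omega_{A^c}^{-1}\Omega_{A^c,A}.$$
The inverse of an attractive matrix is entrywise non-negative. Hence $\Psi\le\Omega_A$ entrywise, and $\Psi$ is attractive with eigenvalues in $[M^{-1},M]$. Since $|A|$ is bounded, $f_j(s)\asymp-\Phi_t(\Psi)_{vu_j}$. By Lemma B.1(iii), this is comparable to a polynomial in $t$ with non-negative coefficients and bounded degree, to which the chosen path contributes. For $0\le s'\le s\le\nu$, we conclude that
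$$(\nu-s)^{b_j}\lesssim f_j(s)\lesssim f_j(s'),\qquad f_j(s')\lesssim f_j(s)\ \text{ if }\nu-s'\le2(\nu-s).\tag{A.3}$$

If $\Omega_{vu_j}=0$, then $f_j(\nu)\asymp\Omega_{v,A^c}\Omega_{A^c}^{-1}\Omega_{A^c,u_j}$. This is $O(\lambda^2)$ by (A.2), because $A$ contains all $\widetilde\Omega$-neighbors of $v$ and $u_j$. If $v$ has no $\Omega$-neighbor outside $A$, the expression is zero, and at least one target is not a neighbor of $v$. Otherwise at least two targets are not neighbors of $v$. Thus
$$f_j(\nu)=0\text{ for some }j,\qquad\text{or}\qquad f_j(\nu)\lesssim\lambda^2\text{ for some }j\ge1.\tag{A.4}$$

**Step 3:** *Means and variances.* Fix $s\le\nu$. Put $y=\sqrt nf_j(s)$ and $x=\sqrt nf_j([s])$, so that $0\le y\lesssim x$. Write
$$\psi_j(s)=\frac{y+\xi}{z+|x+\xi'|},$$
where $\xi$ and $\xi'$ are independent and centered. Let $\nabla$ be the gradient with respect to all observations outside the first batch. For a sample covariance $S'_{ab}$ of one batch, both $\sqrt n(S'_{ab}-\Gamma_{ab})$ and $\sqrt n\|\nabla S'_{ab}\|_2\lesssim(S'_{aa}+S'_{bb})^{1/2}$ have bounded moments of every order. The cofactors are polynomials in boundedly many such entries, so the same holds for $\xi$, $\xi'$, $\|\nabla\xi\|_2$ and $\|\nabla\xi'\|_2$. For $z\ge1$,
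$$\frac1{(z+x)(1+|\xi'|)}\le\frac1{z+|x+\xi'|}\le\frac{1+|\xi'|}{z+x}.$$
Consequently $\psi_j$ and $(z+x)\|\nabla\psi_j\|_2$ have bounded moments. By independence across $j$,
$$m_j:=\mathsf E\psi_j(s)\asymp\frac y{z+x},\qquad\mathsf EF_v(s)=\prod_jm_j-\kappa\sum_{i=1}^d\prod_{j\ne i}m_j.\tag{A.5}$$
Each variable enters at most $q_0$ of the $F_v$, and $\kappa\to0$. The Gaussian Poincaré inequality and (A.3) give
$$\operatorname{Var}W(s)\le\|\Gamma\|_2\,q_0\sum_v\mathsf E\|\nabla F_v(s)\|_2^2\lesssim\frac N{\{z+\sqrt n(\nu-[s])^{b_0}\}^2}.\tag{A.6}$$

**Step 4:** *Locating $\nu$.* At $s=\nu$ and for large $z$, (A.4) and (A.5) show that either some $m_j=0$, or $m_i\le\kappa$ for some $i\ge1$. In both cases $\mathsf EF_v(\nu)\le0$. By (A.6) and Chebyshev's inequality, $\mathsf P\{W(\nu)>(N/z)^{1/2}\}\lesssim1/z$.

Next consider a cell $\mathcal I=[ih,(i+1)h)$ with $t=\nu-ih\ge z^2h$, where $z\ge2$. By (A.3) and (A.5), throughout $\mathcal I$,
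$$m_j\gtrsim\mu_j:=\min(1,\sqrt n\,t^{b_j}/z).$$
For large $n$ we have $\mu_j\ge\min(1,z\sqrt nh^{b_j})$. Since $h\ge\lambda^{2/b_1}$ and $\kappa\to0$, this gives $\mu_j\ge z\kappa$ for $j\ge1$. For large $z$, then, $m_j\ge2d\kappa$ for all $j\ge1$, and
$$\mathsf EW(s)\gtrsim N\prod_j\mu_j\ge N^{1/2},\qquad s\in\mathcal I.$$
The last inequality uses (3.2) with $\rho=\rho(n,N)\le h$. For large $z$, the mean is thus at least twice the threshold.

On $\mathcal I$ the denominators do not depend on $s$, so $W-\mathsf EW$ is a polynomial of bounded degree. By Lagrange interpolation, its supremum norm on $\mathcal I$ is at most a constant times its largest absolute value at boundedly many equally spaced points. We apply Chebyshev's inequality at those points. Using (A.6), the bound $(z+\sqrt nt^{b_0})\mu_0\ge\sqrt nt^{b_0}$, and (3.2),
$$\mathsf P\Big\{\inf_{\mathcal I}W\le(N/z)^{1/2}\Big\}\lesssim\frac1{Nnt^{2b_0}\prod_{j\ge1}\min(1,n\rho^{2b_j})}=\Big(\frac\rho t\Big)^{2b_0}\le\Big(\frac ht\Big)^2.$$
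These bounds sum over the cells to $O(z^{-2})$. For large $z$, therefore, $\nu-z^2h\le\hat\nu\le\nu$ with conditional probability at least $1-\varepsilon/2$. Finally, $h\lesssim r_n$ because $N\gtrsim w$.

**Step 5:** *The precision matrix.* Changing $s$ to $\nu$ changes each residual by at most $M|s-\nu|$. Comparing with $\Omega e_v$, we see that $\beta_v(s)$ has residual $\lesssim\lambda+|s-\nu|$ at $\nu$. Apply (A.1) with $t=0$. The symmetric matrix $\widetilde\Omega(s)-\Omega$ has at most $2d+1$ non-zero entries per row, so
$$\|\widetilde\Omega(s)-\Omega\|_2\lesssim\lambda+|s-\nu|\quad\text{for all }s\ge0.\tag{A.7}$$
Taking $s=\hat\nu$ completes the proof. ∎

### A.3. Proof of Theorem 3.2

Put $q=d+2$, $T=T_q$ and $g=2\lceil w/(2q)\rceil$. Then $w\le gq\le p$ and $g\le2w$. In Steps 1–3 we construct pairs of priors on $\mathcal P_w$, one with $\nu=0$ and one with $\nu=t$, whose data distributions are within total variation $1/3$. By Le Cam's lemma, every estimator then errs by at least $t/2$ with probability at least $1/3$ at some parameter.

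The priors use $g$ blocks of $q$ variables. The other variables are isolated, with precision $(1+t)^{-1}$ when $\nu=0$ and $1$ when $\nu=t$, so they carry no information.

If $P_\Delta$ is the law of $n$ observations from $\mathsf N(0,I+\Delta)$, then Gaussian integration gives, for small $\Delta$ and $\Delta'$,
$$\int\frac{dP_\Delta\,dP_{\Delta'}}{dP_0}=\det(I-\Delta\Delta')^{-n/2}.\tag{A.8}$$
We also use that the derivative of $\Phi_t$ at $\Omega$ is
$$H\mapsto(I+t\Omega)^{-1}H(I+t\Omega)^{-1}=H+O(t\|H\|_2).\tag{A.9}$$

**Step 1:** *Matching moments one scale at a time.* Let $\rho=\rho(n,w)$, $t=c_0\rho$ with $c_0\le1$, and $\delta_j=t^{b_j}$. Let $J$ be the largest $j$ with $n\rho^{2b_j}\le1$. Then $b_J\ge1$, so $J\le d-2$. By (3.2),
$$\delta_0\le\dots\le\delta_J\le c_0n^{-1/2},\qquad n^{J+1}(\delta_0\cdots\delta_J)^2\le c_0^2/w.\tag{A.10}$$
Implicit constants below do not depend on $c_0$.

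Put $K=\Phi_t(T)$, and let $K^{[b]}$ be $K$ with the entries $|u-v|>b$ set to zero. By Lemma B.1, $K$ is attractive and $\|K-K^{[b_j]}\|_2\lesssim\delta_j$. We describe a block whose observations have precision $K'$ by the coordinate
$$x(K')=K(K')^{-1}K-K=K-K'+O(\|K-K'\|_2^2).$$

For $1\le j\le J$, let $\mathcal L_j$ be the set of symmetric matrices $B$ with non-negative integer entries and $\sum_{u\le v}B_{uv}\le j$. For $B\in\mathcal L_j$ and a large constant $L$, define
$$K^0_{j,B}=K^{[b_j]}-L\delta_jB,\qquad K^1_{j,B}=\Phi_t(T-L\delta_jB).$$
For large $n$, the first matrix is attractive and close to $T$, with degree at most $2b_j+j\le d$. So it is an admissible observed precision when $\nu=0$. The second is admissible when $\nu=t$, because $T-L\delta_jB$ has degree at most $2+j\le d$. By the preceding bounds and (A.9),
$$x(K^i_{j,B})/(L\delta_j)=B+O(L^{-1}+t+L\delta_j),\qquad i=0,1.$$

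Let $V_i$ be the square matrix whose column $B$ lists all monomials of degree at most $j$ in the upper-triangular entries of the left side. The simplex lattice $\mathcal L_j$ is unisolvent for polynomials of degree at most $j$. Thus, for large $L$ and then large $n$, both $V_i$ are close to one fixed invertible matrix. In particular, $\|V_0^{-1}\|_2\lesssim1$ and $V_0^{-1}V_1\mathbf1\ge\mathbf1/2$ entrywise. Given any vector $\zeta$, the weights
$$\alpha^1=2\|V_0^{-1}\zeta\|_\infty\mathbf1,\qquad\alpha^0=V_0^{-1}(\zeta+V_1\alpha^1)\tag{A.11}$$
are non-negative, have total mass $\lesssim\|\zeta\|_2$, and satisfy $V_0\alpha^0-V_1\alpha^1=\zeta$.

We now build measures $\pi^0_j$ and $\pi^1_j$ of bounded mass, supported on $\|x\|_2\lesssim\delta_j$, with equal moments in $x$ of degrees $0,\dots,j$, and with
$$\int\|x\|_2^{j+1}\,d(\pi_j^0+\pi_j^1)\lesssim\delta_0\cdots\delta_j.\tag{A.12}$$
For $j=0$, take unit masses at $K^{[b_0]}$ and $K$. At stage $j\ge1$, the moments of degree $j$ of the previous pair differ by $O(\delta_0\cdots\delta_{j-1})$. Using (A.11), add mass at the points $K^i_{j,B}$ to cancel this difference while keeping the lower moments equal. The added mass is
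$$\lesssim\delta_0\cdots\delta_{j-1}/\delta_j^{\,j}\le1,$$
so it contributes $O(\delta_0\cdots\delta_j)$ to (A.12). The old mass contributes no more, since $\delta_{j-1}\le\delta_j$. This completes the induction.

**Step 2:** *The bound $\rho(n,w)$.* Divide $\pi^0_J$ and $\pi^1_J$ by their common mass to get priors $\pi^0$ and $\pi^1$. Let $P^0$ and $P^1$ be the resulting laws of the $n$ observations on one block, and let $P^\star$ be the law with precision $K$. Since $\pi^1$ has an atom of mass $\gtrsim1$ at $K$, we have $dP^1\gtrsim dP^\star$. With $\Delta=K^{-1/2}xK^{-1/2}$, (A.8) bounds the squared Hellinger distance by
$$H^2(P^0,P^1)\lesssim\int\frac{(dP^0-dP^1)^2}{dP^\star}=\iint\det(I-\Delta\Delta')^{-n/2}\,d(\pi^0-\pi^1)^{\otimes2}.$$
Expand the integrand as $\sum_\ell Q_\ell(\Delta,\Delta')$, with $Q_\ell$ a homogeneous polynomial of degree $\ell$ in each argument. Writing the determinant as a product over eigenvalues shows that
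$$|Q_\ell|\le\binom{nq/2+\ell-1}{\ell}(\|\Delta\|_2\|\Delta'\|_2)^\ell\le(nq\|\Delta\|_2\|\Delta'\|_2)^\ell.$$
The terms with $\ell\le J$ integrate to zero. For small $c_0$, the rest are dominated by a geometric series with ratio at most $1/2$. By (A.12) and (A.10),
$$H^2(P^0,P^1)\lesssim n^{J+1}(\delta_0\cdots\delta_J)^2\le c_0^2/w.$$
Draw the $g\le2w$ blocks independently. The total squared Hellinger distance is $O(c_0^2)$, which gives the lower bound of order $\rho$.

**Step 3:** *The bound $n^{-1/b_1}$.* Let $d\ge3$ and $k=b_1$. The idea is to reproduce small entries of $\Phi_t$ through weak edges leading to a second, hidden block.

There is a graph $\mathcal C$ on $\{1,\dots,q\}$ that consists of disjoint odd cycles covering all vertices, and whose edges satisfy $|u-v|\ge k+1$.

- If $d=2k+1$, join $u$ to $u+k+1$ modulo $q=2k+3$.
- If $d=2k+2$, take the triangle $(2,k+3,2k+4)$ and the cycle $(2k+3,k+2,1,k+4,3,k+5,4,\dots,2k+2,k+1)$ of length $2k+1$. For $k=1$, the latter is $(5,3,1)$.

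Let $G$ be the adjacency matrix of the complement of $\mathcal C$, which has degree $d-1$.

For a positive diagonal matrix $E$, consider two blocks with joint precision
$$\begin{pmatrix}\Theta&-E\\-E&\Theta\end{pmatrix}.$$
Each block has marginal precision $\Theta-E\Theta^{-1}E$. If $\Theta$ is attractive, close to $T$ and zero on $\mathcal C$, and $E$ is small, then the joint matrix is attractive with degree at most $d$.

Let $\tau=c_1n^{-1/2}$ and $t^k=\eta\tau^2$ for small constants $c_1$ and $\eta$. When $\nu=t$, use $\Theta_1=T-L\tau^2G$ and $E_1=\tau I$, for a new large constant $L$. The observations on each block then have precision
$$K=\Phi_t(K_1),\qquad K_1=\Theta_1-\tau^2\Theta_1^{-1}.$$
When $\nu=0$, we seek the same marginal precision with $\Theta_0=K+\tau^2R$ and $E_0=\tau U$, where $R$ is symmetric and $U$ is diagonal. The requirements are
$$R=U(K+\tau^2R)^{-1}U,\qquad R_{uv}=y_{uv}\quad(uv\in\mathcal C),\tag{A.13}$$
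where $y_{uv}=-K_{uv}/\tau^2$.

Regard (A.13) as a square system in $(R,U)$ with free parameters $(K,\tau,y)$. At $(T,0,(T^{-1})_{\mathcal C})$ it has the solution $(T^{-1},I)$. A vector $(\dot R,\dot U)$ in the kernel of the linearization satisfies $\dot R=\dot UT^{-1}+T^{-1}\dot U$, and hence $(\dot U_{uu}+\dot U_{vv})(T^{-1})_{uv}=0$ on $\mathcal C$. As $T^{-1}$ is entrywise positive and the cycles are odd, the kernel is trivial. By the implicit function theorem, (A.13) is solvable on a fixed neighborhood of these parameters, with $\|R\|_\infty\le C$ and $1/2\le U_{uu}\le2$. The neighborhood and $C$ depend only on $T$.

By (A.9) and Lemma B.1(i), for $uv\in\mathcal C$,
$$y_{uv}=-\tau^{-2}\Phi_t(T)_{uv}+(\Theta_1^{-1})_{uv}+O(Lt)=(T^{-1})_{uv}+O(\eta+Lt+L\tau^2).$$
Also $K\to T$ and $\tau\to0$. So our parameters lie in that neighborhood for small $\eta$ and large $n$. For an off-diagonal pair $uv\notin\mathcal C$, Lemma B.1(ii), applied to the attractive matrix $K_1$, gives $-K_{uv}\ge(1+M^2)^{-2}L\tau^2$. Choosing $L\ge C(1+M^2)^2$ therefore makes $\Theta_0$ attractive. It vanishes on $\mathcal C$ by (A.13).

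Under each hypothesis, pair the first $g/2$ blocks with the last $g/2$ by a uniformly random permutation. The covariance of a pair is within $O(\tau)$ of $\operatorname{diag}(K^{-1},K^{-1})$. By (A.8), the law of its $n$ observations has $\chi^2$-divergence $O(c_1^2)$ from the product of its marginals. By Lemma B.3, both mixtures are within total variation $O(c_1)$ of the law with $g$ independent blocks of precision $K$. As $t\asymp n^{-1/k}$, this and Step 2 prove the assertion about $\nu$.

**Step 4:** *The precision matrix.* Take $\nu=0$ and $g'=\lfloor p/q\rfloor\ge2$ blocks equal to $T$, with the other variables isolated. For a permutation $\pi$, join the last variable of block $i$ to the first variable of block $\pi(i)$ by an entry $-c_2\lambda_n$. For small $c_2$ these parameters lie in $\mathcal P_w$, and the Kullback–Leibler divergences between them are $O(c_2^2g'\log p)$.

At most $g'!/\lceil g'/2\rceil!$ permutations agree with a given one in at least half the positions. So there are $\lceil g'/2\rceil!$ permutations that pairwise differ in at least half the positions. Their matrices are at Frobenius distance $\gtrsim c_2\sqrt p\,\lambda_n$. Fano's lemma, or Le Cam's lemma when $g'$ is bounded, gives the lower bound of order $\lambda_n$.

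It remains to treat the case where $\underline r_n$ exceeds a large multiple of $\lambda_n$. Given $\widehat\Omega$, let $\bar\Omega$ be its Frobenius projection onto the convex set of symmetric matrices with eigenvalues in $[M^{-1},M]$. With $S_n$ the full sample covariance matrix, put $\hat\nu=p^{-1}\operatorname{tr}(S_n-\bar\Omega^{-1})$. Then
$$|\hat\nu-\nu|\le M^2p^{-1/2}\|\widehat\Omega-\Omega\|_F+|p^{-1}\operatorname{tr}(S_n-\Gamma)|.$$
The last term has second moment $O(1/(np))$, so it exceeds $c\,\underline r_n/2$ with probability at most $1/12$. The bound for $\nu$ now gives the bound for $\Omega$, with a smaller $c$. ∎

### A.4. Proof of Theorem 4.2

For each window $A=\{i,\dots,i+k+1\}$, let $f_i(s)=-[\operatorname{adj}(\Gamma_A-sI)]_{i,i+k+1}$. The $k$ interior variables separate the endpoints in the graph, so $f_i(\nu)=0$. As in (A.3), $f_i(s)\gtrsim(\nu-s)^k$ for $s\le\nu$.

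Let $W(s)$ be the sum of the unbiased estimators $\hat f_i(s)$, built from separate batches as in Section 3.1. It is a polynomial of bounded degree, with variance $\lesssim p/n$ by the Poincaré inequality. Hence $\sup_{[0,M]}|W-\mathsf EW|\le z(p/n)^{1/2}$ with probability $1-O(z^{-2})$. On this event, the smallest $s\ge0$ with $W(s)\le z(p/n)^{1/2}$ satisfies $s\le\nu$ and $p(\nu-s)^k\lesssim z(p/n)^{1/2}$. This is the upper bound.

For the lower bound, put $K=\Phi_t(T_p)$ and compare $(T_p,t)$ with $(K^{[k]},0)$. The expansion (B.1) gives $\|K-K^{[k]}\|_F\lesssim\sqrt p\,t^k$. For $t=c(np)^{-1/(2k)}$ with small $c$, both pairs belong to the class and their divergence is $O(c^{2k})$. ∎

### A.5. Proof of Theorem 4.3

For two parameters $(f,\nu)$ and $(\tilde f,\nu+t)$, the difference of the spectral densities is proportional to $\phi=1/f-1/\tilde f-t$, evaluated at $\cos\omega$. Then $R=f\tilde f\phi$ is a polynomial of degree at most $2k$, and
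$$(1-tf)(1+t\tilde f)=1+tR.\tag{A.14}$$

The sample autocovariances at lags $0,\dots,2k$ are unbiased, with variance $O(1/(np))$. Let $(\tilde f,\nu+t)$ be a parameter in the class that fits them best. The Fourier coefficients of $\phi$ at these lags are then at most $\epsilon=O_P((np)^{-1/2})$ in absolute value, uniformly over the class. Integrating over $\omega$ gives
$$\int R^2\lesssim\int R\phi\lesssim\epsilon\Big(\int R^2\Big)^{1/2},$$
so the coefficients of $R$ are $O(\epsilon)$.

Suppose that $t\ne0$. The polynomial $1-tf$ has a bounded constant term and another coefficient of size $\gtrsim|t|$. By Vieta's formulas, it has a complex root $x_0$ with $|x_0|\lesssim1/|t|$. Evaluating (A.14) there gives $1=|tR(x_0)|\lesssim\epsilon|t|^{1-2k}$. Thus $|t|\lesssim\epsilon^{1/(2k-1)}$, which is the upper bound.

For the lower bound, let $B$ be the Butterworth polynomial [2]. It has $B(0)=1$, and its roots are those of $1+(-1)^kx^{2k}$ in the left half-plane. So $B$ has degree $k$ and positive coefficients, and $B(x)B(-x)=1+(-1)^kx^{2k}$. Put $f_0(x)=1-2\theta_0x$ and $\tau=t/B'(0)$, and define
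$$f=\{1-B(-\tau f_0)\}/t,\qquad\tilde f=\{B(\tau f_0)-1\}/t.$$
Both equal $f_0+O(t)$, so they belong to the class for small $t>0$. By (A.14), $\phi=O(t^{2k-1})$ on $[-1,1]$. The covariance matrices for $(f,0)$ and $(\tilde f,t)$ therefore differ by $O(t^{2k-1})$ in spectral norm, and the divergence is $O(npt^{4k-2})$. Le Cam's lemma completes the proof. ∎

## Appendix B: Auxiliary lemmas

A path $\gamma$ is a sequence of distinct indices. Write $|\gamma|$ for its number of edges and $\omega(\gamma)$ for the product of the absolute entries of $\Omega$ along it.

**Lemma B.1.** *Let $\Omega$ have eigenvalues in $[M^{-1},M]$, let $0\le t\le M$, and let $u\ne v$.*

(i) *$\|\Phi_t(\Omega)-\Omega\|_2\le M^2t$. If $u$ and $v$ are at distance greater than $b\ge1$ in the graph of $\Omega$, then $|\Phi_t(\Omega)_{uv}|\le M^{b+1}t^b$.*

(ii) *If $\Omega$ is attractive, then $-\Phi_t(\Omega)_{uv}\ge(1+M^2)^{-|\gamma|-1}t^{|\gamma|-1}\omega(\gamma)$ for every path $\gamma$ from $u$ to $v$.*

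(iii) *If $\Omega$ is attractive and of bounded order, then $-\Phi_t(\Omega)_{uv}\asymp\sum_\gamma t^{|\gamma|-1}\omega(\gamma)$, where the sum is over paths from $u$ to $v$.*

*Proof.* Part (i) follows from
$$\Phi_t(\Omega)=\sum_{i=1}^{b}(-t)^{i-1}\Omega^i+(-t)^b\Omega^{b+1}(I+t\Omega)^{-1}.\tag{B.1}$$
The other parts are immediate at $t=0$, with $0^0=1$. For $t>0$, put $P=I+t\Omega$, so that $-\Phi_t(\Omega)_{uv}=(P^{-1})_{uv}/t$.

Write $P=\Lambda-B$, where $\Lambda$ is its diagonal and $B\ge0$ entrywise. By positive definiteness and the Perron–Frobenius theorem, $\Lambda^{-1}B$ has spectral radius below one. Thus $P^{-1}=\sum_i(\Lambda^{-1}B)^i\Lambda^{-1}$ is a sum of non-negative contributions from walks. Keeping only $\gamma$ and using $\Lambda_{ii}\le1+M^2$ gives (ii).

For (iii), use the path expansion of a cofactor, as in Jones and West [11]:
$$(P^{-1})_{uv}=\sum_\gamma t^{|\gamma|}\omega(\gamma)\frac{\det P_{\gamma^c}}{\det P}.$$
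Here $\gamma^c$ is the set of indices off the path. If $\Omega$ has order $q$, all principal minors of $P$ lie in $[1,(1+M^2)^q]$. ∎

**Lemma B.2.** *Suppose that a graph has maximum degree at most $d$, and that at least $w$ vertices lie in components with $d+2$ or more vertices. Then it has at least $w/(d+1)^{d+1}$ centers.*

*Proof.* Each of these vertices belongs to a subtree on $d+2$ vertices. Let $v$ be a middle vertex of a longest path in that subtree. For every $\ell\ge1$, the ball of radius $\ell$ around $v$ contains either $2\ell$ other vertices of the path or the whole subtree. So, for $i\le d+1$, the $i$th nearest vertex to $v$ is at distance at most $\lceil i/2\rceil$. Taking $i=d+1-j$ shows that $v$ is a center.

Each of the $w$ vertices is thus within distance $d+1$ of a center. A ball of that radius has at most $(d+1)^{d+1}$ vertices. ∎

The last lemma is a form of the calculation of Bai and Hsing [1]; see also Jiao, Wu and Xu [10].

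**Lemma B.3.** *Suppose that $\chi^2(P_{UV}\,\|\,P_U\otimes P_V)=\chi<1$. Draw $m$ independent pairs from $P_{UV}$ and permute the second coordinates uniformly at random. The resulting law has $\chi^2$-divergence at most $\chi/(1-\chi)$ from $P_U^m\otimes P_V^m$.*

*Proof.* The operator $\mathcal K$ with kernel $dP_{UV}/d(P_U\otimes P_V)$ has singular values $1,s_1,s_2,\dots$, with $\sum s_i^2=\chi$. The second moment of the likelihood ratio is an average over two independent permutations. Each term factors over the cycles of their quotient $\pi$, which is uniform. A cycle of length $\ell$ contributes $\operatorname{tr}\{(\mathcal K\mathcal K^*)^\ell\}\le1+\chi^\ell$. The second moment is therefore at most
$$\mathsf E\sum_{I:\,\pi(I)=I}\chi^{|I|}=\sum_{j=0}^m\chi^j,$$
because a given set of size $j$ is invariant with probability $\binom mj^{-1}$. Subtracting one proves the claim. ∎

## References

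[1] Bai, Z. and Hsing, T. (2005). The broken sample problem. *Probability Theory and Related Fields* **131** 528–552.

[2] Butterworth, S. (1930). On the theory of filter amplifiers. *Experimental Wireless and the Wireless Engineer* **7** 536–541.

[3] Byrd, M., Nghiem, L. H. and McGee, M. (2021). Bayesian regularization of Gaussian graphical models with measurement error. *Computational Statistics & Data Analysis* **156** 107085.

[4] Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association* **106** 594–607.

[5] Cai, T. T., Liu, W. and Zhou, H. H. (2016). Estimating sparse precision matrix: Optimal rates of convergence and adaptive estimation. *The Annals of Statistics* **44** 455–488.

[6] Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *The Annals of Statistics* **49** 272–294.

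[7] Ghosal, S., Ghosh, J. K. and van der Vaart, A. (2000). Convergence rates of posterior distributions. *The Annals of Statistics* **28** 500–531.

[8] Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *The Annals of Statistics* **46** 2844–2870.

[9] Huang, H. (2019). Induced subgraphs of hypercubes and a proof of the sensitivity conjecture. *Annals of Mathematics* **190** 949–955.

[10] Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited: Proof of a conjecture by Bai–Hsing and high-dimensional extensions. `arXiv:2503.14619`.

[11] Jones, B. and West, M. (2005). Covariance decomposition in undirected Gaussian graphical models. *Biometrika* **92** 779–786.

[12] Katiyar, A., Hoffmann, J. and Caramanis, C. (2019). Robust estimation of tree structured Gaussian graphical model. `arXiv:1901.08770`.

[13] Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. `arXiv:2401.06350`.

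[14] Lauritzen, S., Uhler, C. and Zwiernik, P. (2019). Maximum likelihood estimation in Gaussian models under total positivity. *The Annals of Statistics* **47** 1835–1863.

[15] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* **113** 221–253.

[16] Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *The Annals of Statistics* **40** 1637–1664.

[17] Nikolakakis, K. E., Kalogerias, D. S. and Sarwate, A. D. (2019). Learning tree structures from noisy data. In *Proceedings of the 22nd International Conference on Artificial Intelligence and Statistics*.

[18] Pagano, M. (1974). Estimation of models of autoregressive signal plus white noise. *The Annals of Statistics* **2** 99–108.

[19] Shi, W., Ghosal, S. and Martin, R. (2021). Bayesian estimation of sparse precision matrices in the presence of Gaussian measurement error. *Electronic Journal of Statistics* **15** 4545–4579.

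[20] Strang, G. (2010). Fast transforms: Banded matrices with banded inverses. *Proceedings of the National Academy of Sciences* **107** 12413–12416.

[21] Sturma, N., Drton, M. and Leung, D. (2024). Testing many constraints in possibly irregular models using incomplete U-statistics. *Journal of the Royal Statistical Society: Series B* **86** 987–1012.

[22] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

[23] Zahin, A., Anguluri, R., Sankar, L., Kosut, O. and Dasarathy, G. (2022). Robust model selection of Gaussian graphical models. `arXiv:2211.05690`.
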